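# A TIE IS WORTH MORE THAN ONE CONTINUATION: FROM A ONE-STEP IDENTITY TO THE SHARP PRICE OF TIE-BREAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time search can rank $K$ branches by the success counts of $m$ sampled continuations each and leave the top ties to a process reward model (PRM). A recent identity shows that these ties contain the whole value of one further continuation per branch. We determine how many further continuations they contain. Allow a loss $\delta$ in final correctness, with $\log m\ll\log(1/\delta)$ and $\log(K/\delta)\ll m$. For independent continuations and worst-case success probabilities, the answer is asymptotic to

$$\sqrt{\frac{m}{\log(K/\delta)}}\quad\text{if }K\delta\le1,\qquad\qquad \frac{\sqrt{2m}}{\sqrt{\log K}+\sqrt{\log(1/\delta)}}\quad\text{if }K\delta\ge1 .$$

A playoff that resamples only the tied branches attains this number. No tie-breaker improves its leading constant, even one that knows every success probability. When the best success probability is bounded away from zero and one, the playoff matches $r$ further continuations per branch with $O(r)$ expected continuations in total, in place of $Kr$.

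## 1 INTRODUCTION

Search over reasoning steps must repeatedly decide which branch to extend. It can consult a PRM (Lightman et al., 2023), or it can sample continuations and count those that reach the correct answer (Wang et al., 2024). Counts are integers, so several branches often share the lead. Anonymous (2026, Proposition F.2 and Corollary F.3) proves that adding one continuation to every branch has the same expected value as using one continuation to separate the leaders. That result gives a unit in which to price a PRM that breaks ties.

The identity stops at one continuation. With two more, a trailing branch can overtake the leaders, and a tie-breaker can never select that branch. We ask how large a budget increase the current ties can nevertheless replace.

We find that the number grows almost as the square root of the budget, at a loss that can be smaller than every power of $1/m$. There are three findings.

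- **Resampling the current ties replaces many continuations.** One rule matches about $\sqrt{m/\log(K/\delta)}$ further continuations per branch, up to a loss $\delta$. It needs no gap between branches, and success probabilities may be arbitrarily close to zero or one (Theorem 1a).
- **No PRM has a better guarantee.** A perfect tie-breaker meets the same worst-case limit, including its leading constant (Theorem 1b).
- **The price is linear and the playoff is cheap.** Away from success probabilities zero and one, $r$ further continuations are worth asymptotically $r$ times the one-step gain on the current ties. The playoff collects this value at a cost that does not grow with $K$ (Propositions 2 and 3).

## 2 Ties, Playoffs, and Reach

### 2.1 Selection from independent rollouts

There are $K\ge2$ candidates. The continuations, or *rollouts*, of candidate $j$ succeed with probability $V_j$, called its *recoverability*. All rollouts are independent. Let $X_j^{(k)}$ count the successes among its first $k$ rollouts, and let $\mathcal T_k=\arg\max_jX_j^{(k)}$. Write $\bar V_A$ for the mean recoverability in a set $A$. Choosing uniformly among the leaders has value

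$$f(k)=\mathbb E[\bar V_{\mathcal T_k}].$$

A *playoff of length $s$* on a set gives each member $s$ fresh rollouts and selects uniformly among those with the most successes. Let $R(\mathcal T)$ be the expected gain over $\bar V_{\mathcal T}$ of a playoff of length one on $\mathcal T$. The identity of Anonymous (2026) states that, for all $V$ and $k\ge0$,

$$f(k+1)-f(k)=\mathbb E[R(\mathcal T_k)].\tag{1}$$

### 2.2 Tie-breakers and their reach

A *tie-breaker* is any rule that selects a member of $\mathcal T_m$. Let $g(m,s)$ be the value of a playoff of length $s$ on $\mathcal T_m$, so that (1) gives $g(m,1)=f(m+1)$. Every tie-breaker has value at most

$$f^\circ(m)=\mathbb E\Big[\max_{j\in\mathcal T_m}V_j\Big],$$

the value of a perfect tie-breaker. The *reach* of the ties at tolerance $\delta$ is

$$r^\star(m,K,\delta)=\sup\big\{r\in\mathbb N:\ f^\circ(m)\ge f(m+r)-\delta\ \text{ for all }V\in[0,1]^K\big\}.$$

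Equation (1) gives $r^\star\ge1$. Define $\lambda=\log(K/\delta)$, $\varepsilon=\lambda/m$, and

$$\gamma=\begin{cases}\sqrt{\log(K/\delta)/m},&K\delta\le1,\\[2pt] \big(\sqrt{\log K}+\sqrt{\log(1/\delta)}\big)/\sqrt{2m},&K\delta\ge1.\end{cases}$$

In both cases $\varepsilon/2\le\gamma^2\le\varepsilon$.

Limits are taken along any sequence of triples $(m,K,\delta)$ with

$$0<\delta\le1/m\qquad\text{and}\qquad\varepsilon\to0.\tag{2}$$

This forces $m,\lambda\to\infty$ and allows any subexponential number of candidates. The vector $V$ and the integer $r\ge1$ may vary along the sequence. We write $V^\star=\max_jV_j$ and $\sigma^2=V^\star(1-V^\star)$.

## 3 Results

### 3.1 The sharp reach of the current ties

**Theorem 1 (Value of many more rollouts).** *Assume (2) and fix $\eta\in(0,1)$. The following hold for all sufficiently late terms of the sequence.*

*(a) If $r\le(1-\eta)/\gamma$ and $s\ge(44r/\eta)^2$, then*

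$$g(m,s)\ge f(m+r)-\delta\qquad\text{for every }V\in[0,1]^K.$$

*(b) If $\log(1/\delta)/\log m\to\infty$ and $r\ge(1+\eta)/\gamma$, then some $V$ has $f^\circ(m)<f(m+r)-\delta$.*

*Consequently, under (2) and $\log(1/\delta)/\log m\to\infty$,*

$$r^\star(m,K,\delta)=\frac{1+o(1)}{\gamma}.$$

*(Proof in Appendix D.)*

For example, fix $K$ and take $\delta=e^{-\sqrt m}$. The ties then replace $(1+o(1))m^{1/4}$ rollouts per candidate, where (1) guarantees one. The conclusion does not come from $f$ being flat: a single rollout can be worth order $m^{-3/2}$ (Appendix E), far more than this tolerance.

### 3.2 A PRM priced in many rollouts

**Proposition 2 (Linear price).** *Assume (2), $\sigma^2/\varepsilon\to\infty$, and $r\varepsilon\to0$. Then*

$$f(m+r)-f(m)=(1+o(1))\,r\,\mathbb E[R(\mathcal T_m)]+o(\delta).$$

*(Proof in Appendix B.)*

Summing (1) expresses the left side through the ties at $r$ different budgets. Proposition 2 needs only the current ties. Within its range, it justifies dividing a PRM's gain by the one-step gain to obtain a price larger than one.

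### 3.3 What the playoff costs

**Proposition 3 (Tolerance and cost).**

*(a) For all $m\ge1$ and $K\ge2$, $r^\star(m,K,0)=1$.*

*(b) Assume (2), let $\sigma$ be bounded away from zero, and let $r\le1/\gamma$. A playoff of length $O(r^2)$, run only when $|\mathcal T_m|\ge2$, uses $O(r)$ rollouts in total in expectation.*

*(c) Let $K=2$, $m\to\infty$, and $r\le\sqrt m$. Suppose a tie-breaker observes only rollouts, draws at most $s$ fresh ones per tied candidate, and has value at least $f(m+r)-m^{-2}$ for every $V$. Then $s\ge(\frac12-o(1))r^2$.*

*(Proof in Appendix E.)*

A positive tolerance is therefore necessary to go beyond one rollout, and the quadratic playoff length in Theorem 1 has the optimal order.

## 4 Why the Ties Reach So Far

On a tie between two candidates with gap $\Delta$, one rollout gains $\Delta^2/2$ and a perfect tie-breaker gains $\Delta/2$. If tie probabilities stay nearly constant for $r$ steps, a strong tie-breaker keeps up as long as $r\Delta\le1$. Candidates more than $\gamma$ below the best reach the lead with total probability at most $\delta$. This suggests the threshold $1/\gamma$.

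Appendix B proves the required stability of ties for a growing pool, provided the rollout variance is not too small. Near recoverability zero or one, ties can contain many candidates and this two-candidate picture fails. Appendix C treats that case by moving continuously from the playoff to the larger budget.

**Takeaway.** The reach of the ties is the reciprocal of the largest gap that sampling still confuses with probability about $\delta$.

## 5 Related Work

**Pricing a tie-breaker.** The closest work is Anonymous (2026). Identity (1), the playoff of length one, and the comparison of $\Delta/2$ with $\Delta^2/2$ come from that paper. Its Proposition F.4 bounds tie-breaking gains for a fixed gap but does not compare them with a larger budget increase. Comparing procedures by a difference in sample size goes back to the deficiency of Hodges & Lehmann (1970).

**Selecting the best Bernoulli population.** Fixed-budget selection was studied by Sobel & Huyett (1957). The curtailed procedures of Bechhofer & Kulkarni (1982) preserve its probability of correct selection with fewer observations. Jennison (1983) explains this equality, and Kulkarni & Jennison (1986) prove optimality properties. These results are classical relatives of (1). With $r$ draws per candidate remaining, however, curtailment can still select a candidate that trails by fewer than $r$ successes. Our rule discards every trailing candidate.

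**Comparing noisy scores.** Appendix C borrows the idea of comparing experiments at matched quantiles from Lehmann (1988). His order requires a pointwise comparison. We use an integrated comparison, which permits a deficit near the boundaries between counts.

## 6 Limitations

The main results are asymptotic and give no guarantee at budgets such as four or eight rollouts. They assume independent, reference-graded rollouts. They do not cover consensus grading, or sampling without replacement from a finite bank, for which (1) also holds. The matching upper bound on the reach requires $\delta$ to decay faster than every power of $1/m$. Reach is a worst-case quantity, so a PRM can be worth more on a particular instance.

## 7 Conclusion

The current top ties hold the value of $(1+o(1))/\gamma$ further continuations per branch in the worst case. Resampling the tied branches collects that value, and even a perfect PRM cannot improve the leading constant.

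## A Pairs and Distant Candidates

This appendix supplies three estimates used in Theorem 1. Write $\Delta_{ij}=|V_i-V_j|$.

**Lemma A.1 (The increment as a sum over pairs).** *For every $k\ge0$,*

$$\frac12\sum_{i<j}\Delta_{ij}^2\Pr[\mathcal T_k=\{i,j\}]\ \le\ f(k+1)-f(k)\ \le\ \frac12\sum_{i<j}\Delta_{ij}^2\Pr[i,j\in\mathcal T_k].$$

*Proof.* Order a set $\mathcal T$ uniformly at random and draw one rollout per member. Select the first member that succeeds, or the first member if none does. This implements the playoff of length one, while the first member alone is a uniform choice.

Let $\omega_{ij}$ be the probability that $j$ is first and everyone between $j$ and $i$ fails. Swapping the two positions shows that $\omega_{ij}=\omega_{ji}$. Also $0\le\omega_{ij}\le1/2$, with $\omega_{ij}=1/2$ when $\mathcal T=\{i,j\}$. The probability that $j$ is first and $i$ is selected is $\omega_{ij}(1-V_j)V_i$. Pairing the two directions gives

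$$R(\mathcal T)=\sum_{i<j\text{ in }\mathcal T}\omega_{ij}\Delta_{ij}^2 .$$

Now apply (1). □

In particular $f$ is nondecreasing. Applying this fact to a fixed tied set shows that the gain of a playoff on that set is nonnegative and nondecreasing in its length.

**Lemma A.2 (Deleting distant candidates).** *Fix a best candidate $\star$ and let*

$$p_k(w)=\Pr\big[X_j^{(k)}\ge X_\star^{(k)}\text{ for some }j\text{ with }V_j<V^\star-w\big].$$

*Put $w_0=16(\sigma\sqrt\varepsilon+\varepsilon)$. For $0<\delta<1$, $k\ge m$, and $c\ge1$,*

$$p_k(w_0)\le\delta^2/K,\qquad p_k(c\gamma)\le\delta^{c^2}.$$

*Proof.* Let $\Delta=V^\star-V_j>w_0$. The difference of one rollout from each of the two candidates has variance at most $2\sigma^2+\Delta$. Bernstein's inequality gives

$$\Pr[X_j^{(k)}\ge X_\star^{(k)}]\le\exp\Big(-\frac{k\Delta^2}{4\sigma^2+4\Delta}\Big)\le e^{-2\lambda}.$$

A union bound proves the first claim.

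For the second, condition on $X_\star^{(k)}$. For $t>0$, Hoeffding's lemma and a union bound show that the conditional probability is at most

$$K\exp\big(-t(X_\star^{(k)}-kV^\star)-tkw+kt^2/8\big).$$

Use $\min(1,y)\le y^\alpha$ for $0<\alpha\le1$, take expectations with Hoeffding's lemma, and set $t=4w/(1+\alpha)$. This yields

$$p_k(w)\le K^\alpha\exp\Big(-\frac{2\alpha kw^2}{1+\alpha}\Big).$$

For $\alpha=\min\{1,\sqrt{\log(1/\delta)/\log K}\}$, the definition of $\gamma$ gives $2\alpha m\gamma^2/(1+\alpha)=\alpha\log K+\log(1/\delta)$. Hence $p_k(c\gamma)\le K^{\alpha(1-c^2)}\delta^{c^2}\le\delta^{c^2}$. □

Deleting all candidates below $V^\star-w$ changes $\mathcal T_k$ with probability at most $p_k(w)$. It therefore changes $f(k)$ by at most $p_k(w)$ and $g(m,s)$ by at most $p_m(w)$.

**Lemma A.3 (A playoff between two candidates).** *If $s\ge(44r/\eta)^2$, a playoff of length $s$ on a pair with gap $\Delta$ gains at least $\frac\Delta2\min\{1-\eta/2,\ 2r\Delta\}$ over a uniform choice.*

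*Proof.* Let $\chi=\big(\sqrt{V_1V_2}+\sqrt{(1-V_1)(1-V_2)}\big)^2\le1$. By Chernoff's bound, the worse candidate wins or ties with probability at most $\chi^s$. If $\chi^s\le\eta/4$, the gain is at least $\frac\Delta2(1-\eta/2)$.

Otherwise set $q=\sqrt{V_1V_2/\chi}$. For $k\ge1$,

$$\Pr[X_1^{(k)}=X_2^{(k)}]=\chi^k\sum_x\Pr[\mathrm{Bin}(k,q)=x]^2\ge\frac{3\chi^k}{16\sqrt k}.\tag{3}$$

Indeed, Chebyshev's inequality puts mass at least $3/4$ on at most $3\sqrt k$ integers, and Cauchy–Schwarz gives the bound. By Lemma A.1 the gain equals $\frac{\Delta^2}2\sum_{k<s}\Pr[X_1^{(k)}=X_2^{(k)}]$. The sum is at least $3\eta\sqrt s/64\ge2r$. □

## B Ties Away from Recoverability Zero and One

This appendix proves the stability claim of Section 4 and deduces Proposition 2.

**Lemma B.1 (Stability of ties).** *Assume (2), $\sigma^2/\varepsilon\to\infty$, $r\varepsilon\to0$, and $V_l\ge V^\star-32\sigma\sqrt\varepsilon$ for all $l$. Uniformly over $k,k'\in[m,m+r]$ and $i\ne j$,*

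$$\Pr[i,j\in\mathcal T_k]\le(1+o(1))\Pr[\mathcal T_{k'}=\{i,j\}]+e^{-5\lambda}.$$

*Proof.* Note that $k,k'\sim m$ and $\sigma\sqrt\varepsilon=o(\sigma^2)$. Let $W$ be the set of integers within $Bm\sigma\sqrt\varepsilon$ of $kV^\star$, where $B$ is a large constant. Let $h$ be the least integer such that

$$h\ge(k'-k)\frac{x+1}{k+1}\qquad\text{for all }x\in W.$$

Put $u=1+r\sigma\sqrt\varepsilon$. The hypotheses give $u\sqrt\varepsilon/\sigma\to0$, and hence $u=o(m\sigma\sqrt\varepsilon)$. For $h'\in\{h,h+1\}$ and $x\in W$,

$$h'=(k'-k)V^\star+O(u),\qquad 0\le h'(k+1)-(k'-k)(x+1)=O(mu).$$

Both $x$ and $x+h'$ are asymptotic to $mV^\star$. Both $k-x$ and $k'-x-h'$ are asymptotic to $m(1-V^\star)$.

Fix a candidate $l$. The variables $X_l^{(k)}$ and $X_l^{(k')}-h'$ have means within $(32+o(1))m\sigma\sqrt\varepsilon$ of $kV^\star$, and variances $(1+o(1))m\sigma^2$. For $B$ large enough, Bernstein's inequality shows that each leaves $W$ with probability at most $e^{-7\lambda}$.

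The ratio $\rho(x)=\Pr[X_l^{(k')}=x+h']/\Pr[X_l^{(k)}=x]$ satisfies

$$\frac{\rho(x+1)}{\rho(x)}=1-\frac{h'(k+1)-(k'-k)(x+1)}{(x+h'+1)(k-x)}.$$

The subtracted term is nonnegative and $O(u/(m\sigma^2))$. Thus $\rho$ is nonincreasing on $W$, and it varies there by a factor $\exp(O(u\sqrt\varepsilon/\sigma))=1+o(1)$. Since both laws give $W$ mass $1-o(1)$, we have $\rho=1+o(1)$ on $W$. Taking $h'=h+1$,

$$\Pr[X_l^{(k)}=x]=(1+o(1))\Pr[X_l^{(k')}=x+h+1]\qquad(x\in W).\tag{4}$$

Taking $h'=h$, monotonicity of $\rho$ shows that $X_l^{(k')}-h$ conditioned on $W$ is stochastically smaller than $X_l^{(k)}$ conditioned on $W$. Therefore

$$\Pr[X_l^{(k)}\le x]\le\Pr[X_l^{(k')}\le x+h]+2e^{-7\lambda}.\tag{5}$$

Now expand

$$\Pr[i,j\in\mathcal T_k]=\sum_x\Pr[X_i^{(k)}=x]\Pr[X_j^{(k)}=x]\prod_{l\ne i,j}\Pr[X_l^{(k)}\le x].$$

Restrict the sum to $W$ and apply (5) to the product, at a total cost of at most $(2K+1)e^{-7\lambda}\le e^{-5\lambda}$. Then apply (4) to $i$ and $j$. The resulting terms are probabilities of disjoint events at budget $k'$. On each, $i$ and $j$ have count $x+h+1$ and all other counts are at most $x+h$, so $\mathcal T_{k'}=\{i,j\}$. □

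*Proof of Proposition 2.* Delete the candidates below $V^\star-w_0$. By Lemma A.2 and (1), this changes $f(m+r)-f(m)$ and $r\,\mathbb E[R(\mathcal T_m)]$ by $O(r\delta^2)=o(\delta)$. The remaining pool satisfies the hypotheses of Lemma B.1. Put

$$S=\frac12\sum_{i<j}\Delta_{ij}^2\Pr[\mathcal T_m=\{i,j\}].$$

Apply Lemma B.1 to the budget pairs $(k,m)$ and $(m,k)$. With Lemma A.1, this gives

$$f(k+1)-f(k)=(1+o(1))S+O(\delta^5)\tag{6}$$

uniformly for $m\le k\le m+r$. Sum over $m\le k<m+r$ and compare with the case $k=m$. □

## C Ties Near Recoverability Zero or One

This appendix supports the claim that Theorem 1 holds for every recoverability vector. Its bound is non-asymptotic and allows ties of any size.

**Proposition C.1 (Playoffs with a rare outcome).** *Let $r,H$ be positive integers with $rH\le m/100$. Suppose that all $V_j\le H/(12m)$, or that all $V_j\ge1-H/(12m)$. Then*

$$g(m,6r)\ge f(m+r)-2mK^22^{-H}.$$

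By continuity we may assume $0<V_j<1$ for all $j$.

### C.1 An interpolation between the two selectors

The *full score* of a candidate is its success count in $m+r$ rollouts. Its *playoff score* is the pair of success counts in the first $m$ and the next $6r$ rollouts, ordered lexicographically. Call each possible score an *atom*, and break ties within atoms by independent uniform variables. Maximizing the two scores gives values $f(m+r)$ and $g(m,6r)$.

Fix a reference recoverability $v\in(0,1)$. The *rank* of a realized score is the probability that an independent candidate with recoverability $v$ obtains a higher score of the same type. An atom $a$ occupies an interval of ranks of length $P_v(a)$. On that interval, the rank of candidate $l$ has density and distribution function

$$\ell_l(u)=\frac{P_{V_l}(a)}{P_v(a)},\qquad Q_l(u)=P_{V_l}(>a)+\big(u-P_v(>a)\big)\ell_l(u).$$

Let $Y$ be the total number of successes that the score reads. Since $\partial_v\log P_v(a)=(Y-\mathbb E_vY)/(v(1-v))$, differentiation away from atom boundaries gives

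$$\partial_vQ_l(u)=-\frac{\ell_l(u)\Lambda(u)}{v(1-v)},\qquad \Lambda(u)=\mathbb E_v\big[(Y-\mathbb E_vY)\mathbf 1\{\text{rank}\le u\}\big].\tag{7}$$

Write $\Lambda^{\rm F}$ and $\Lambda^{\rm P}$ for this function under the full and playoff scores.

Give the playoff score to candidates with $V_l>v$, give the full score to the others, and select the smallest rank. The value is

$$\varphi(v)=\sum_iV_i\int_0^1\ell_i\prod_{l\ne i}(1-Q_l)\,du.$$

At $v=V_l$, the rank of $l$ is uniform under either score. Hence $\varphi$ is continuous, $\varphi(\min V)=g(m,6r)$, and $\varphi(\max V)=f(m+r)$.

Let $\Pi_{ij}=\prod_{l\ne i,j}(1-Q_l)$. By integration by parts, replacing one $Q_i$ with another continuous distribution function $\widetilde Q_i$ on $[0,1]$ changes the value by

$$\sum_{j\ne i}(V_i-V_j)\int_0^1(\widetilde Q_i-Q_i)\,\ell_j\Pi_{ij}\,du.$$

Suppose $v\notin\{V_1,\dots,V_K\}$. Locally the $Q_l$ are Lipschitz in $v$, and the densities are bounded and continuous in $v$ for almost every $u$. We may therefore change one $Q_i$ at a time and use (7) with dominated convergence. Pairs with the same score type cancel, leaving

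$$-\varphi'(v)=\sum_{V_i>v>V_j}\frac{V_i-V_j}{v(1-v)}\int_0^1(\Lambda^{\rm P}-\Lambda^{\rm F})\,\ell_i\ell_j\Pi_{ij}\,du.\tag{8}$$

Here $\ell_i$ belongs to a playoff score, $\ell_j$ belongs to a full score, and $\Pi_{ij}$ is nonnegative and monotone.

### C.2 The integrand at three points of each count

Fix $v\in[\min V,\max V]$. In the first case of Proposition C.1, call success *rare* and put $p=v$ and $t=u$. In the second, call failure rare and put $p=1-v$ and $t=1-u$. From now on, atoms are labeled by counts of rare outcomes, and all functions are written in the variable $t$. Small $t$ corresponds to many rare outcomes.

Let $X\sim\mathrm{Bin}(m,p)$, $D\sim\mathrm{Bin}(r,p)$, and $D'\sim\mathrm{Bin}(6r,p)$ be independent, and put $z=rp\le1/1200$. For a count $Z$, the integral of $Z-\mathbb EZ$ over its upper $t$-fraction is

$$L_Z(t)=\sum_{e\ge1}\min\{t,\Pr[Z\ge e]\}-t\,\mathbb EZ.$$

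This function is concave and nonnegative. For every $c$ it satisfies

$$L_Z(t)\le\mathbb E(Z-c)_++t(c-\mathbb EZ).\tag{9}$$

Define

$$b_x=\Pr[X=x],\qquad a_x=\Pr[X>x],\qquad c_x=\Pr[X+D>x]=a_x+\theta_xb_x,$$

with $a_{-1}=c_{-1}=1$. In both cases, for $t=a_x+\theta b_x$ with $0\le\theta\le1$, the difference $\Gamma=\Lambda^{\rm P}-\Lambda^{\rm F}$ equals

$$\Gamma(t)=L_X(t)+b_xL_{D'}(\theta)-L_{X+D}(t).\tag{10}$$

In the second case this uses that a centered variable has opposite integrals on complementary events.

**Lemma C.2 (Three values).** *For $0\le x\le H$ we have $0.99z\le\theta_x\le1.02z$ and*

$$\Gamma(a_x)\ge-z^2b_x,\qquad\Gamma(c_x)\ge8z^2b_x,\qquad\Gamma(a_x+b_x/2)\ge2zb_x.$$

*Proof.* Comparing binomial coefficients gives, for $d,e\ge0$,

$$\Pr[X=x-d,\ D=d+e]\le\Big(\frac{rx}{m-x}\Big)^db_x\Pr[D=e]\le99^{-d}\,b_x\Pr[D=e].$$

Summing over $d$ shows that $\Pr[X\le x,\ X+D=x+e]\le1.02\,b_x\Pr[D=e]$. Hence $\Pr[D\ge1]\le\theta_x\le1.02\Pr[D\ge1]$, which gives the bounds on $\theta_x$. It also follows that

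$$\mathbb E[(X+D-x-1)_+;\,X\le x]\le1.02\,b_x\,\mathbb E(D-1)_+\le z^2b_x.$$

For $t=a_x+\theta b_x$ and $c\in\{x,x+1\}$, inequality (9) gives

$$L_{X+D}(t)-L_X(t)\le\theta b_x(c-x-z)+\mathbb E[(X+D-c)_+;\,X\le x].$$

Taking the better choice of $c$ and using (10),

$$\Gamma(t)\ge b_x\big(L_{D'}(\theta)-\min\{\theta,\theta_x\}+\theta z-z^2\big).$$

The three claims follow from $L_{D'}(0)=0$, $L_{D'}(1/2)=3z$, and

$$L_{D'}(\theta_x)\ge\theta_x+14.9z^2-6z\theta_x.$$

For the last bound, use $14.9z^2\le\theta_x\le\Pr[D'\ge1]$ and $\Pr[D'\ge2]\ge\binom{6r}2p^2(1-6z)\ge14.9z^2$. □

### C.3 Each typical count contributes a gain

**Lemma C.3 (Integrated comparison).** *For each pair in (8) and each $0\le x\le H$,*

$$\int_{c_x}^{c_{x-1}}\Gamma\,\ell_i\ell_j\Pi_{ij}\,dt\ge0.$$

*Proof.* The interval is one atom of the full score, so $\ell_j$ is constant on it. By (10), $\Gamma$ is concave on each of $[c_x,a_{x-1}]$ and $[a_{x-1},c_{x-1}]$. For $x=0$, the endpoint values $\Gamma(c_0)\ge0$ and $\Gamma(1)=0$ prove the claim.

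For $x\ge1$, put

$$\beta=zb_{x-1}=\frac{rx(1-p)}{m-x+1}\,b_x\le\frac{b_x}{99},\qquad\beta'=c_{x-1}-a_{x-1}\in[0.99\beta,1.02\beta].$$

By Lemma C.2 and concavity, $\Gamma$ lies above the piecewise linear function through

$$(c_x,0),\qquad(a_x+b_x/2,\ 2zb_x),\qquad(a_{x-1},\ -z\beta),\qquad(c_{x-1},\ 8z\beta).$$

Consider the three intervals, listed from left to right,

$$I_1=\Big[a_x+\frac{b_x}4,\ a_x+\frac{b_x}2\Big],\qquad I_0=\Big[a_{x-1}-\frac\beta4,\ a_{x-1}+\frac{\beta'}9\Big],\qquad I_2=\Big[a_{x-1}+\frac{\beta'}9,\ c_{x-1}\Big].$$

The piecewise linear bound gives $\Gamma\ge-z\beta$ on $I_0$ and $\Gamma\ge0$ on the rest of $[c_x,c_{x-1}]$. It also gives

$$\int_{I_1}\Gamma\ge\frac{zb_x^2}8\ge3z\beta^2,\qquad\int_{I_2}\Gamma\ge\frac{32}9z\beta\beta'\ge3z\beta^2.$$

Since $\Pr[D'\ge2]\le18z^2\le\theta_{x-1}/9$ and $\theta_{x-1}\le\Pr[D'\ge1]\le6z$, the interval $I_1$ lies in the playoff atom $(x,0)$ and $I_2$ lies in the atom $(x-1,1)$. These atoms have the same total count, so $\ell_i$ takes the same value $\ell$ on both.

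The only other atoms that meet $I_0$ are $(x-1,d)$ with $d\ge2$. Under the reference law, $(x-1,1)$ has probability at most $6\beta$. Under the law of candidate $i$, it therefore has probability at most $6\beta\ell$. The rare-outcome probability of $i$ is at most $1/(1200r)$, so under its law $\Pr[D'\ge2]\le\Pr[D'=1]/300$. Thus

$$\int_{I_0}\ell_i\le\ell\Big(\frac\beta4+\frac{\beta'}9+\frac\beta{50}\Big)\le\ell\beta.$$

Let $\bar\Pi=\sup_{I_0}\Pi_{ij}$. The integral of $\Gamma\ell_i\Pi_{ij}$ over $I_0$ is at least $-z\beta^2\ell\bar\Pi$. By monotonicity, $\Pi_{ij}\ge\bar\Pi$ on at least one of $I_1$ and $I_2$, and that interval contributes at least $3z\beta^2\ell\bar\Pi$. The remaining contributions are nonnegative. □

*Proof of Proposition C.1.* By Lemma C.3, only $t\in[0,c_H]$ can make (8) negative. Since $c_H<a_{H-1}$, both scores have at least $H$ rare outcomes there, among at most $2m$ rollouts.

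One of $i,j$ has rare-outcome probability below $p$. Its likelihood ratio is at most one in this region, because $H\ge2mp$. The likelihood ratio of the other integrates to at most

$$\Pr\Big[\mathrm{Bin}\Big(2m,\frac H{12m}\Big)\ge H\Big]\le(e/6)^H\le2^{-H}.$$

Finally, $\Lambda^{\rm P}\ge0$ and $\Lambda^{\rm F}\le\frac12\mathbb E_v|Y-\mathbb E_vY|\le(m+r)v(1-v)$. Hence $-\varphi'(v)\ge-2mK^22^{-H}$ outside finitely many points. Integrating from $\min V$ to $\max V$ proves the claim. □

## D Proof of Theorem 1

### D.1 The playoff attains the reach

Delete all candidates below $V^\star-\min\{w_0,(1+\eta/4)\gamma\}$. By Lemma A.2, this changes $g(m,s)$ and $f(m+r)$ by $o(\delta)$. It suffices to prove $g(m,s)\ge f(m+r)-o(\delta)$ for the remaining pool, uniformly in $V$. Note that $r\le\sqrt{2/\varepsilon}$.

**Case $\sigma^2\ge\varepsilon^{2/3}$.** Lemma B.1 applies, and (6) gives

$$f(m+r)-f(m)\le(1+o(1))\,rS+o(\delta).$$

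Every remaining pair satisfies $r\Delta_{ij}\le(1-\eta)(1+\eta/4)\le1-3\eta/4$. Therefore

$$\min\{1-\eta/2,\ 2r\Delta_{ij}\}\ge(1+\eta/4)\,r\Delta_{ij}.$$

Apply Lemma A.3 to ties of size two. The playoff has nonnegative gain on larger ties, so $g(m,s)-f(m)\ge(1+\eta/4)\,rS$. This proves the claim in this case.

**Case $\sigma^2<\varepsilon^{2/3}$.** Here $\min\{V^\star,1-V^\star\}\le2\varepsilon^{2/3}$ and $w_0=O(\varepsilon^{5/6})$. Eventually either all $V_j\le3\varepsilon^{2/3}$ or all $V_j\ge1-3\varepsilon^{2/3}$. Take $H=\lceil36m\varepsilon^{2/3}\rceil$. Then $rH/m=O(\varepsilon^{1/6})$ and $H/\lambda\to\infty$. Since $s\ge6r$ and $mK^2\le e^{2\lambda}$, Proposition C.1 gives

$$g(m,s)\ge g(m,6r)\ge f(m+r)-2e^{2\lambda}2^{-H}=f(m+r)-o(\delta).$$

This proves part (a). □

### D.2 No tie-breaker reaches further

Since $f$ is nondecreasing, we may take $r=\lceil(1+\eta)/\gamma\rceil$. Define $d_1,d_2>0$ by

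$$2md_1^2=\min\{\log(1/\delta),\lambda/2\},\qquad2md_2^2=\lambda-2md_1^2.$$

In both cases of the definition of $\gamma$ we have $d_1+d_2=\gamma$. Put $\tau=1-\eta/3$, $x=\lfloor m/2\rfloor$, and

$$V_1=x/m+\tau d_1,\qquad V_2=x/m-\tau d_2.$$

The gap $\Delta=\tau\gamma$ satisfies $r\Delta\ge1+\eta/3$. Let $q=\Pr[X_2^{(m)}\ge x]$, which tends to zero by Hoeffding's inequality. Give recoverability $V_2$ to

$$N=\min\{K-1,\lfloor1/(2q)\rfloor\}\ge1$$

candidates in total, and give recoverability zero to any that remain. The latter change each value by at most $\Pr[X_1^{(m)}=0]\le(2/3)^m=o(\delta)$, so we omit them.

We first bound $U=\sum_{j=2}^{N+1}\Pr[1,j\in\mathcal T_m]$ from below. Write $\pi_l=\Pr[X_l^{(m)}=x]$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The standard binomial estimate is $\pi_l\ge e^{-m\,\mathrm{kl}(x/m,V_l)}/(m+1)$. Here $\mathrm{kl}(x/m,V_l)=(2+o(1))\tau^2d_l^2$, so eventually

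$$\pi_l\ge\frac{e^{-2\tau md_l^2}}{m+1}\qquad(l=1,2).$$

The mass function of $X_2^{(m)}$ is nonincreasing from $x$ onward, so $q\le(m+1)\pi_2$. Also $(1-q)^{N-1}\ge1/2$. Consequently

$$U\ge\pi_1N\pi_2(1-q)^{N-1}\ge\frac{\pi_1}2\min\Big\{\frac{K\pi_2}2,\ \frac1{4(m+1)}\Big\}\ge\frac{\delta^\tau}{8(m+1)^2}.$$

The last step uses $Ke^{-\tau\lambda}\ge\delta^\tau$ and $2md_1^2\le\log(1/\delta)$.

A perfect tie-breaker gains

$$f^\circ(m)-f(m)=\Delta\,\mathbb E\Big[\frac{|\mathcal T_m|-1}{|\mathcal T_m|};\ 1\in\mathcal T_m\Big]\le\frac{\Delta U}2.$$

Lemma B.1 applies because $\sigma\to1/2$, $\Delta\le\sqrt\varepsilon$, and $r\varepsilon\to0$. With Lemma A.1, it gives

$$f(m+r)-f(m)\ge(1-o(1))\frac{r\Delta^2U}2-o(\delta).$$

Subtract, and use $\Delta\ge m^{-1/2}$ for late terms of the sequence. For a constant $c_\eta>0$,

$$f(m+r)-f^\circ(m)\ge\Big(\frac\eta3-o(1)\Big)\frac{\Delta U}2-o(\delta)\ge c_\eta\,\delta^{1-\eta/3}m^{-5/2}-o(\delta).$$

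This eventually exceeds $\delta$, since $\log(1/\delta)/\log m\to\infty$. Part (b) follows. The formula for $r^\star$ follows from (a), (b), and $g\le f^\circ$, because $\eta$ is arbitrary. □

## E Proof of Proposition 3

This appendix proves the tolerance and cost claims of Section 3.3.

**Part (a).** Identity (1) gives $r^\star\ge1$. Take $V_1=1-p$ and $V_j=p$ for $j\ge2$, and let $p\to0$. Every tie-breaker misses candidate 1 when $X_1^{(m)}=m-1$ and $X_2^{(m)}=m$, an event with probability of order $p^{m+1}$. By Chernoff's bound, selection at budget $m+2$ misses it with probability at most $K(4p)^{m+2}$. Thus $f^\circ(m)<f(m+2)$ for small $p$, and monotonicity of $f$ excludes every $r\ge2$.

**Part (b).** Deleting the candidates below $V^\star-w_0$ changes $\mathbb E[|\mathcal T_m|;\,|\mathcal T_m|\ge2]$ by at most $\delta^2$. In the remaining pool, Lemma B.1 with $k=k'=m$ gives

$$\mathbb E\big[|\mathcal T_m|;\,|\mathcal T_m|\ge2\big]\le2\sum_{i<j}\Pr[i,j\in\mathcal T_m]\le(2+o(1))\Pr[|\mathcal T_m|=2]+\delta^5.$$

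Let $M_k=\max_jX_j^{(k)}$, and let $J$ be uniform on $\mathcal T_m$. The maximum rises in the next round if $J$ succeeds. It also rises if $|\mathcal T_m|=2$, candidate $J$ fails, and the other leader succeeds. Hence

$$\mathbb E[M_{m+1}-M_m]\ge\mathbb EV_J+(1-o(1))\sigma^2\Pr[|\mathcal T_m|=2].$$

A mean over $m+1$ rounds is the average of its leave-one-round-out means. Convexity of the maximum therefore gives $\mathbb EM_{m+1}/(m+1)\le\mathbb EM_m/m$, that is, $\mathbb E[M_{m+1}-M_m]\le\mathbb EM_m/m$. By the sub-Gaussian maximal inequality,

$$(1-o(1))\sigma^2\Pr[|\mathcal T_m|=2]\le\mathbb E\max_j\Big(\frac{X_j^{(m)}}m-V_j\Big)\le\sqrt{\frac{\log K}{2m}}.$$

The expected cost is thus $O(r^2\sqrt{\log K/m})$. This is $O(r)$ because $r\le1/\gamma\le\sqrt{2m/\log K}$.

**Part (c).** Let $\Delta=m^{-1/2}$, and consider both orderings of the recoverabilities $(1\pm\Delta)/2$. By (3), the tie probability $\pi$ is at least a constant times $m^{-1/2}$. The one-step gain $\pi\Delta^2/2$ is therefore at least a constant times $m^{-3/2}$. By Proposition 2 with $\delta=m^{-2}$, the tie-breaker must gain at least $(1-o(1))r\pi\Delta^2/2$ under each ordering.

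A tied history has the same likelihood under both orderings. The gain averaged over the orderings is therefore at most $\pi\Delta\,d_{\rm TV}/2$, where $d_{\rm TV}$ is the total variation distance between the two laws of the $2s$ fresh rollouts. Their relative entropy is

$$2s\Delta\log\frac{1+\Delta}{1-\Delta}=(4+o(1))s\Delta^2.$$

Pinsker's inequality gives $d_{\rm TV}\le(1+o(1))\Delta\sqrt{2s}$. Comparing the two bounds on the gain yields $r\le(1+o(1))\sqrt{2s}$. □
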